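\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=15cm]{geometry}
\allowdisplaybreaks
\newtheorem{condition}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\AIC}{\mathrm{AIC}}
\newcommand{\tm}{\widetilde m}
\newcommand{\hv}{\widehat{\mathrm{var}}}

\begin{document}

\begin{center}
{\large\bf On the asymptotic efficiency of model averaging\\ with Akaike weights}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\small SUMMARY}
At a fixed parameter value, the smoothed AIC (S-AIC) estimator converges to a randomly weighted sum of normal vectors. We ask whether the noise in the weights can make it less efficient than the estimator from the full model. It cannot. For every regular likelihood, every candidate set containing a correct model and every smooth parameter of interest, its asymptotic variance is at most that of the full model. This property depends on the exact exponent in the weights. For weights proportional to $\exp(-\lambda\,\AIC/2)$, we determine the worst-case variance ratio at every $\lambda>0$. For averaging over all subsets in a model with $q$ parameters, the worst case equals one when $\lambda\le1$ and is of order $q$ for each $\lambda>1$. We also prove that the unconditional variance estimator of Burnham and Anderson is conservative on average in the limit, whereas the original estimator of Buckland et al.\ need not be. The bound for S-AIC extends to local misspecification, again with no dependence on the number of models.

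\medskip
\noindent KEY WORDS: Asymptotic variance; Fixed parameter; Log-concavity; Model averaging; Smoothed AIC; Unconditional variance.

\section{Introduction}

Model averaging combines the estimators from several candidate models. The most familiar frequentist version is the S-AIC estimator of Buckland et al.\ (1997), whose weights are proportional to $\exp(-\AIC_m/2)$. When some parameters are superfluous, the smaller models save variance. However, the weights are computed from the same data and favour models that fit the noise. With many correlated candidates, it is not clear which effect is larger.

The distribution of such estimators is well understood. Hjort and Claeskens (2003) obtained it under local misspecification, and P\"otscher (2006) analysed two regression models in finite samples. At a fixed parameter, Zhang and Liu (2019) treated nested least squares averaging, and Charkhi and Claeskens (2018) treated selection by AIC. Our starting point is Wang et al.\ (2019), who derived the fixed-parameter limit of the S-AIC estimator for general likelihoods and candidate sets. In their simulations, with three optional regressors, the intervals based on this limit are shorter on average than those of the full model. The limit has no closed form, and they prove no comparison between the two estimators.

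Risk bounds for exponential weights mostly concern the total squared error. Leung and Barron (2006) proved a sharp oracle inequality when the exponent is at most half of Akaike's; see also Dalalyan and Tsybakov (2008). A bound on the total error allows a single parameter to have a variance of order $q$ times its full-model variance, where $q$ is the dimension. Searching over models can have effects of this size: Berk et al.\ (2013) gave designs in which the largest null $t$-statistic over submodels is of order $\sqrt q$. Also, the degrees of freedom of best subset selection can exceed those of the full model (Janson et al., 2015). For a single parameter, exact studies such as Kabaila et al.\ (2020) concern two nested models. We know of no variance bound for one parameter that is uniform over designs and candidate sets.

This paper therefore asks whether averaging over superfluous parameters can be asymptotically worse than estimating all of them. For S-AIC the answer is no (Theorem \ref{th1}). To see why, we let the weights be proportional to $\exp(-\lambda\,\AIC_m/2)$ and find the exact worst-case variance for each $\lambda$ (Theorem \ref{th2}). Two critical values appear. The value $\lambda=1/2$ of Leung and Barron is the largest for which the average is never worse than the worst correct candidate. Akaike's value $\lambda=1$ is the largest for which it is never worse than the full model. For every $\lambda>1$, even all-subsets averaging can lose a factor of order $q$ (Theorem \ref{th3}). The same analysis decides which of the two usual unconditional variance estimators is conservative (Theorems \ref{th4} and \ref{th5}).

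The upper bounds come from one observation. If a model is drawn at random according to the weights, then the limiting score has a log-concave density given the drawn model, provided that $\lambda\le1$. We combine this with the inequalities of Brascamp and Lieb (1976) and Harg\'e (2004), and with Stein's identity as used by George (1986) and Leung and Barron (2006). Nadimpalli (2026) has applied the Brascamp--Lieb inequality to exponential weights for a different purpose, the sparsification of Gaussian processes. The last step of our lower bound for all subsets is an incidental parameter argument in the manner of Neyman and Scott (1948).

Section 2 defines the estimators. Section 3 gives the conditions and the efficiency results. Section 4 treats variance estimation and local misspecification, and Section 5 concludes. The proofs are in Appendix A.

\section{Model average estimators}

Let $y_1,\ldots,y_n$ be independent with density $f(y,\theta)$, where $\theta=(\beta^T,\gamma^T)^T\in\mathbb R^q$, and let $l_n$ be the log likelihood. Each of $M$ candidate models contains $\beta$ and a subset of the components of $\gamma$, the others being set to zero. The collection of subsets is arbitrary, and the full model need not be a candidate. Model $m$ has $k_m$ free parameters and maximum likelihood estimator $\widehat\theta_m\in\mathbb R^q$. For a real parameter of interest $\mu(\theta)$, put $\widehat\mu_m=\mu(\widehat\theta_m)$.

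With $\AIC_m=-2l_n(\widehat\theta_m)+2k_m$ and $\lambda>0$, define
\[
\widehat w_m=\frac{\exp(-\lambda\,\AIC_m/2)}{\sum_{j=1}^M\exp(-\lambda\,\AIC_j/2)},\qquad
\widehat\theta=\sum_{m=1}^M\widehat w_m\widehat\theta_m,\qquad
\widehat\mu=\sum_{m=1}^M\widehat w_m\widehat\mu_m .
\]
The S-AIC estimator has $\lambda=1$, and selection by AIC is the limit $\lambda\to\infty$. The scaled S-AIC estimator of Wang et al.\ (2019) is the case in which only the models containing a given coefficient are candidates.

Let $\widehat\sigma_m^2/n$ be the usual variance estimator of $\widehat\mu_m$ within model $m$. The unconditional variance estimators of Buckland et al.\ (1997, formula (9)) and of Burnham and Anderson (2002, formula (6.12)) are
\begin{align*}
\hv_{97}&=\Big[\sum_m\widehat w_m\{\widehat\sigma_m^2/n+(\widehat\mu_m-\widehat\mu)^2\}^{1/2}\Big]^2,\\
\hv_{02}&=\sum_m\widehat w_m\{\widehat\sigma_m^2/n+(\widehat\mu_m-\widehat\mu)^2\}.
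\end{align*}

\section{Efficiency relative to the full model}

Fix $\theta_0$. Let $\calO$ be the set of candidates that contain $\theta_0$, assumed nonempty, and let $\calU$ be the set of the other candidates. Write $\F$ for the Fisher information at $\theta_0$, and put $Z_n=n^{-1/2}\F^{-1/2}\dot l_n(\theta_0)$. Let $P_m$ be the orthogonal projection onto the image under $\F^{1/2}$ of the coordinate subspace of model $m$, and let $Q_m=I_q-P_m$. With $\dot\mu$ the gradient of $\mu$ at $\theta_0$, put
\[
\sigma^2=\dot\mu^T\F^{-1}\dot\mu,\qquad a=\F^{-1/2}\dot\mu/\sigma,\qquad v_m=\|P_ma\|^2 .
\]
Then $\|a\|=1$. The asymptotic variance is $\sigma^2$ in the full model and $v_m\sigma^2$ in a model $m\in\calO$. Throughout, $Z$ is a standard normal vector. The following conditions refer to sampling under $\theta_0$ and are assumed in all the results.

\begin{condition}\label{c1}
$\F$ is positive definite and $Z_n\stackrel d\to Z$. For $m\in\calO$ and $\delta\in\mathbb R^q$,
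\begin{gather*}
\sqrt n\,\F^{1/2}(\widehat\theta_m-\theta_0)=P_mZ_n+o_p(1),\qquad
l_n(\widehat\theta_m)-l_n(\theta_0)=\|P_mZ_n\|^2/2+o_p(1),\\
l_n(\theta_0+\delta/\sqrt n)-l_n(\theta_0)=\delta^T\F^{1/2}Z_n-\delta^T\F\delta/2+o_p(1).
\end{gather*}
\end{condition}

\begin{condition}\label{c2}
For $m\in\calU$, $n^{-1}\{l_n(\widehat\theta_m)-l_n(\theta_0)\}$ converges in probability to a negative constant, and $\widehat\theta_m$, $\widehat\mu_m$ and $\widehat\sigma_m$ are $O_p(1)$.
\end{condition}

\begin{condition}\label{c3}
$\mu$ is differentiable at $\theta_0$ with $\dot\mu\ne0$, and $\widehat\sigma_m^2\stackrel p\to v_m\sigma^2$ for $m\in\calO$.
\end{condition}

\begin{remark}\label{r1}
These are the standard conclusions of likelihood theory; see White (1982) and Wang et al.\ (2019) for primitive assumptions. Our examples all use the normal model $y_t\sim\N(X\theta,I)$, with $X$ of full column rank, $\theta_0=0$ and $\mu$ linear. There the expansions are exact. We identify $\mathbb R^q$ isometrically with the column space of $X$, so that $P_m$ projects onto the span of the regressors of model $m$.
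\end{remark}

From now on, sums over $m$ run over $\calO$. For $z\in\mathbb R^q$, define
\begin{gather*}
\psi(z)=\log\sum_m e^{\lambda(\|P_mz\|^2/2-k_m)},\qquad
w_m(z)=e^{\lambda(\|P_mz\|^2/2-k_m)-\psi(z)},\\
b_m(z)=a^TP_mz,\qquad T=\sum_mw_mb_m,\qquad D=\sum_mw_m(b_m-T)^2,\\
V_{97}=\Big[\sum_mw_m\{v_m+(b_m-T)^2\}^{1/2}\Big]^2,\qquad V_{02}=\sum_mw_mv_m+D .
\end{gather*}
The first lemma puts the limits of Wang et al.\ (2019) and Hjort and Claeskens (2003) into this notation.

\begin{lemma}\label{l1}
Let $\theta_n=\theta_0+\delta/\sqrt n$, $d=\F^{1/2}\delta$ and $Y=d+Z$. Under $\theta_n$, jointly,
\begin{gather*}
\sqrt n(\widehat\theta-\theta_0)\stackrel d\to\F^{-1/2}\sum_mw_m(Y)P_mY,\qquad
\sqrt n\{\widehat\mu-\mu(\theta_n)\}/\sigma\stackrel d\to T(Y)-a^Td,\\
n\,\hv_{97}/\sigma^2\stackrel d\to V_{97}(Y),\qquad n\,\hv_{02}/\sigma^2\stackrel d\to V_{02}(Y).
\end{gather*}
\end{lemma}
\begin{proof}See Appendix A.1.\end{proof}

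At the fixed parameter, $d=0$, the limit $T(Z)$ has mean zero because $T$ is odd. Hence
\[
R=\E\,T(Z)^2
\]
is the variance of the limit law of $\widehat\mu$ divided by that of the full-model estimator. We call $R$ the variance ratio.

To bound $R$, draw a random model $\tm$ with $\Pp(\tm=m\mid Y)=w_m(Y)$, and put $\bar y_m=\E(Y\mid\tm=m)$. Since $w_m$ is even, $\bar y_m=0$ when $d=0$.

\begin{lemma}\label{l2}
Let $\varphi\ge0$ be convex on $\mathbb R^q$, and let $m\in\calO$.

\emph{(a)} If $\lambda<1$, then $\E\{\varphi(Y-\bar y_m)\mid\tm=m\}\le\E\,\varphi\{(I_q-\lambda P_m)^{-1/2}Z\}$.

\emph{(b)} If $\lambda\le1$, then $\E[\varphi\{Q_m(Y-\bar y_m)\}\mid\tm=m]\le\E\,\varphi(Q_mZ)$.
\end{lemma}
\begin{proof}See Appendix A.2.\end{proof}

Part (b) says that the residual of the drawn model is, in every direction, no more variable than if the model had been fixed in advance. Now put
\[
\bar v=\E\sum_mw_m(Y)v_m,\qquad \bar D=\E D(Y),\qquad \tau=\E\{T(Y)\,a^TZ\}.
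\]

\begin{lemma}\label{l3}
For all $\lambda>0$ and all $d$,
\begin{equation}\label{stein}
\tau=\bar v+\lambda\bar D .
\end{equation}
If $d=0$, $\lambda\le1$ and $\bar v>0$, then
\begin{equation}\label{key}
R\le\bar v+(2\lambda-1)\bar D-\lambda(1-\lambda)\frac{\bar D^2}{\bar v}
=\frac1\lambda\Big\{\tau-(1-\lambda)\frac{\tau^2}{\bar v}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix A.3.\end{proof}

These lemmas answer our question for the S-AIC estimator.

\begin{thm}\label{th1}
Let $\lambda=1$. Then $R\le1$, with equality if and only if $v_m=1$ for all $m\in\calO$. Moreover, let $\Lambda$ be the limit in distribution of $\sqrt n(\widehat\theta-\theta_0)$ under $\theta_0$, and let $\eta\sim\N(0,\F^{-1})$. Then $\F^{-1}-\E(\Lambda\Lambda^T)$ is positive semidefinite, and $\E\varphi(\Lambda)\le\E\varphi(2\eta)$ for every convex loss $\varphi\ge0$.
\end{thm}
\begin{proof}See Appendix A.4.\end{proof}

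\begin{remark}
Two weaker statements are elementary. First, summing \eqref{stein} over an orthonormal basis of vectors $a$, as in Leung and Barron (2006), gives $\E(\Lambda^T\F\Lambda)=\E k_{\tm}\le q$. For a single parameter this yields only $R\le q$. Second, suppose that the $P_m$ commute, as for nested models or orthogonal regressors. In a common eigenbasis, averaging multiplies each $Z_i$ by a number in $[0,1]$ that depends only on $Z_1^2,\ldots,Z_q^2$. The coordinates remain uncorrelated, so $R\le1$ for every $\lambda$. The next two theorems show that the general case is different.
\end{remark}

For $0<v\le1$, let $R^*(\lambda,v)$ be the supremum of $R$ over all likelihoods, candidate sets, points $\theta_0$ and parameters $\mu$ such that $\max_{m\in\calO}v_m\le v$. Thus no correct candidate has more than $v$ times the variance of the full model.

\begin{thm}\label{th2}
For $0<v\le1$,
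\[
R^*(\lambda,v)=
\begin{cases}
v, & 0<\lambda\le1/2,\\[4pt]
\dfrac{v}{4\lambda(1-\lambda)}, & 1/2<\lambda\le1/(1+v),\\[10pt]
\Big(\dfrac{v}{1-\lambda+\lambda v}\Big)^2, & 1/(1+v)<\lambda\le1,\\[10pt]
\infty, & \lambda>1 .
\end{cases}
\]
\end{thm}
\begin{proof}See Appendix A.5.\end{proof}

In particular, $R^*(1,v)=1$ for every $v$. Averaging with Akaike weights can give up nearly all the variance that the small models save, but never more.

The examples behind Theorem \ref{th2} use special candidate sets. The transition at $\lambda=1$ also occurs for the standard one. Let $R_q^{\rm all}(\lambda)$ be the supremum of $R$ when $\beta$ is scalar and the candidates are all $2^{q-1}$ subsets of the components of $\gamma$.

\begin{thm}\label{th3}
If $\lambda\le1$, then $R_q^{\rm all}(\lambda)=1$ for all $q$. If $\lambda>1$, there is $c_\lambda>0$ such that, for all sufficiently large $q$,
\[
c_\lambda q\le R_q^{\rm all}(\lambda)\le q .
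\]
The lower bound is achieved in a normal linear model with $\gamma=0$ and $\mu=\beta$.
\end{thm}
\begin{proof}See Appendix A.6.\end{proof}

\section{Unconditional variance estimators}

In this section $\lambda=1$. The estimator $\hv_{97}$ was derived by treating the candidate estimators as perfectly correlated, and Wang et al.\ (2019) expect it to overestimate the variance for that reason. By Jensen's inequality $\hv_{02}\ge\hv_{97}$. The correlation argument treats the weights as constants, so it does not show that either estimator is large enough.

\subsection{The estimator of Burnham and Anderson (2002)}

We allow local departures $\theta_n=\theta_0+\delta/\sqrt n$. Let $\Delta$ be the distance from $d=\F^{1/2}\delta$ to the intersection of the ranges of the $P_m$, $m\in\calO$. Put
\[
B^2=\Delta^2\Big(1-\min_{m\in\calO}v_m\Big),\qquad R_\delta=\E\{T(Y)-a^Td\}^2 .
\]
Thus $\sigma^2R_\delta$ is the asymptotic mean squared error. If one model in $\calO$ is contained in all the others, then $\sigma B$ is the largest asymptotic bias that this model can have at distance $\Delta$.

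\begin{thm}\label{th4}
At a fixed parameter,
\[
R\le\E V_{02}(Z)\le\sqrt R\le1 .
\]
Under $\theta_n$, we have $R_\delta-B^2\le\E V_{02}(Y)\le\sqrt{R_\delta}$, and consequently
\[
\sqrt{R_\delta}\le\tfrac12+\sqrt{\tfrac14+B^2}.
\]
\end{thm}
\begin{proof}See Appendix A.7.\end{proof}

At a fixed parameter, the mean of the limit of $n\,\hv_{02}$ therefore lies between the asymptotic variance of S-AIC and that of the full model. Gains at fixed parameters are not uniform over the parameter space (Leeb and P\"otscher, 2005). The second part of the theorem bounds the loss at nearby parameters in terms of $B$ alone, whatever the number of models. In normal linear regression with known error variance, that part holds at every sample size and every parameter value for linear $\mu$, on taking $\theta_0=0$.

\subsection{The estimator of Buckland et al.\ (1997)}

The original formula has no such guarantee.

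\begin{thm}\label{th5}
For every $\varepsilon>0$ there are a normal linear model, a candidate set containing the true model, and a linear parameter $\mu$ such that
\[
R>1-\varepsilon\qquad\text{and}\qquad\E V_{97}(Z)<2/\pi+\varepsilon .
\]
\end{thm}
\begin{proof}See Appendix A.8.\end{proof}

So $\hv_{97}$ can be too small on average by more than a third, even at a fixed parameter and with every candidate correct.

\section{Concluding remarks}

Among exponential weights based on AIC, Akaike's are the most concentrated ones that never lose to the full model at a fixed parameter. With these weights, $\hv_{02}$ has a guarantee that $\hv_{97}$ lacks. The proofs of the upper bounds do not use the form of the penalty, so they also cover any fixed penalties or prior weights.

Some questions remain. We do not know whether the factor $2$ for general convex losses is the best possible, or whether the local bound in Theorem \ref{th4} is sharp when $B>0$. The designs in Theorem \ref{th3} are nearly collinear, and we have not tried to optimize $c_\lambda$. Finally, our conditions require a correctly specified likelihood. If the true error variance in normal regression is $\lambda$ times the assumed one, the fit term in the weights acquires the exponent $\lambda$. The example in Appendix A.5 then shows that no uniform bound survives any uncorrected overdispersion.

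\appendix
\section*{Appendix A\quad Proofs of lemmas and theorems}

\subsection*{A.1\quad Proof of Lemma \ref{l1}}

By the last expansion in Condition \ref{c1}, the laws under $\theta_n$ are contiguous to those under $\theta_0$. Hence the $o_p$ and $O_p$ statements remain true under $\theta_n$, and $Z_n\stackrel d\to Y$ by Le Cam's third lemma. For $m\in\calU$, comparison with any model in $\calO$ shows that $\widehat w_m$ is exponentially small in probability. So $n\widehat w_m\stackrel p\to0$, and by Condition \ref{c2} these models contribute nothing to the limits. For $m\in\calO$,
\[
\widehat w_m=w_m(Z_n)+o_p(1),\qquad \sqrt n\{\widehat\mu_m-\mu(\theta_0)\}=\sigma b_m(Z_n)+o_p(1).
\]
Also $\sqrt n\{\mu(\theta_n)-\mu(\theta_0)\}\to\sigma a^Td$. Condition \ref{c3} and the continuous mapping theorem finish the proof.

\subsection*{A.2\quad Proof of Lemma \ref{l2}}

We use Theorem 1.1 of Harg\'e (2004). It states that if $G$ is a centred normal vector, and the law of $W$ has a log-concave density with respect to the law of $G$, then $\E\varphi(W-\E W)\le\E\varphi(G)$ for convex $\varphi$. The quadratic case is due to Brascamp and Lieb (1976).

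Given $\tm=m$, the density of $Y$ is proportional to $e^{-\|y-d\|^2/2}w_m(y)$, and hence to
\[
\exp\{-y^T(I_q-\lambda P_m)y/2\}\,\exp\{d^Ty-\psi(y)\}.
\]
The function $\psi$ is convex, being the logarithm of a sum of exponentials of convex functions. So the second factor is log-concave. For $\lambda<1$, the first factor is proportional to the density of $(I_q-\lambda P_m)^{-1/2}Z$. This proves (a).

Since $Q_m(I_q-\lambda P_m)^{-1/2}=Q_m$, part (b) follows for $\lambda<1$. As $\lambda\uparrow1$, the function $w_m$ converges pointwise, and $\Pp(\tm=m)$ and $\bar y_m$ converge by dominated convergence. Fatou's lemma gives (b) for $\lambda=1$.

\subsection*{A.3\quad Proof of Lemma \ref{l3}}

Let $\partial_a$ be the derivative in the direction $a$. We have $\partial_ab_m=v_m$ and $\partial_aw_m=\lambda w_m(b_m-T)$. Therefore
\begin{equation}\label{deriv}
\partial_aT=\sum_mw_mv_m+\lambda D .
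\end{equation}
Both $T$ and $\partial_aT$ grow at most polynomially, so Gaussian integration by parts gives \eqref{stein}.

Let $d=0$. For real $t$,
\[
\E\{b_{\tm}(Z)-ta^TZ\}^2=R+\bar D-2t\tau+t^2 .
\]
On the other hand, $b_m(z)-ta^Tz=\{(1-t)P_ma-tQ_ma\}^Tz$. For $\lambda<1$ we have $(I_q-\lambda P_m)^{-1}=P_m/(1-\lambda)+Q_m$. Lemma \ref{l2}(a), averaged over $\tm$, thus gives
\[
R+\bar D-2t\tau+t^2\le\frac{(1-t)^2}{1-\lambda}\,\bar v+t^2(1-\bar v).
\]
Put $t=1-(1-\lambda)s$ and substitute \eqref{stein}. The inequality becomes
\[
R\le\bar v+(2\lambda-1)\bar D-\lambda(1-\lambda)(2s\bar D-s^2\bar v),
\]
and the choice $s=\bar D/\bar v$ gives the inequality in \eqref{key}. For $\lambda=1$, take $t=1$ and use Lemma \ref{l2}(b). This gives $R+\bar D-2\tau+1\le1-\bar v$, that is, $R\le\bar v+\bar D$.

Finally, both expressions for the bound in \eqref{key} equal $\tau\{1-(1-\lambda)\bar D/\bar v\}$.

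\subsection*{A.4\quad Proof of Theorem \ref{th1}}

If $\bar v=0$, then $T=0$ and $R=\tau=0$. Otherwise \eqref{key} gives $R\le\tau$. By the Cauchy--Schwarz inequality, $\tau\le\sqrt R$. Hence $R\le1$.

If all $v_m=1$, then $T(z)=a^Tz$ and $R=1$. Conversely, $R=1$ forces $\tau=1$, so that $\E\{T(Z)-a^TZ\}^2=0$. By continuity $T(z)=a^Tz$ for all $z$. Since $D(0)=0$, equation \eqref{deriv} gives $\sum_mw_m(0)v_m=1$, and so all $v_m=1$.

Applying $R\le1$ to every linear $\mu$ gives the matrix inequality. For the last assertion, put $\varphi_0(z)=\varphi(\F^{-1/2}z)$ and note that $\sum_mw_mP_mZ=Z-\E(Q_{\tm}Z\mid Z)$. By Jensen's inequality and Lemma \ref{l2}(b),
\[
\E\varphi(\Lambda)\le\tfrac12\E\varphi_0(2Z)+\tfrac12\E\varphi_0(-2Q_{\tm}Z)
\le\tfrac12\E\varphi_0(2Z)+\tfrac12\max_m\E\varphi_0(-2Q_mZ).
\]
As $Q_mZ=\E(Z\mid Q_mZ)$ and $Z$ is symmetric, the maximum is at most $\E\varphi_0(2Z)=\E\varphi(2\eta)$.

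\subsection*{A.5\quad Proof of Theorem \ref{th2}}

\emph{Upper bounds.} We may assume $0<\bar v\le v$. For $\lambda\le1/2$, the first form of \eqref{key} gives $R\le v$. For $1/2<\lambda\le1$, the second form gives
\[
\lambda R\le g(\tau),\qquad\text{where } g(t)=t-(1-\lambda)t^2/v .
\]
When $\lambda<1$, the maximum of $g$ is $v/\{4(1-\lambda)\}$, which proves the second case.

For the third case, note that $\tau>0$ and $\lambda\tau^2\le\lambda R\le g(\tau)$. Hence $\tau\le\kappa$, where $\kappa=v/(1-\lambda+\lambda v)$. If $\lambda\ge1/(1+v)$, then $2(1-\lambda)\kappa\le v$, so $g$ is increasing on $[0,\kappa]$. Therefore $\lambda R\le g(\kappa)=\lambda\kappa^2$.

\medskip\noindent
\emph{Lower bounds.} Take $0<\rho<1$ such that $\zeta=1-\lambda+\lambda\rho^2>0$. Let $e_*,e_0,e_1,\ldots,e_K$ be orthonormal, and put $x_j=\rho e_0+\sqrt{1-\rho^2}\,e_j$ for $1\le j\le K$. In the normal model of Remark \ref{r1}, let the regressors be $e_*,e_0,x_1,\ldots,x_K$. The candidates are the empty model, which is the true model, and the $K$ models $\{x_j\}$. An orthogonal regressor common to all the models may be added without effect. Choose $\mu$ so that
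\[
a=\alpha e_0+\sqrt{1-\alpha^2}\,e_*,\qquad \alpha=\min(1,\sqrt v/\rho).
\]
Then $v_j=\alpha^2\rho^2\le v$ and $b_j(Z)=\alpha\rho U_j$, where $U_j=x_j^TZ$.

Given $Z_0=e_0^TZ$, the $U_j$ are independent $\N(\rho Z_0,1-\rho^2)$ variables. Multiplying this density by $e^{\lambda u^2/2}$ and normalizing gives the law
\begin{equation}\label{tilt}
\N\{\rho Z_0/\zeta,\ (1-\rho^2)/\zeta\}.
\end{equation}
Let $K\to\infty$ and apply the strong law of large numbers conditionally on $Z_0$. Almost surely, the weight of the empty model tends to zero. For any given $\varphi$ of polynomial growth, $\sum_jw_j\varphi(U_j)$ tends almost surely to the mean of $\varphi$ under \eqref{tilt}. In particular $T(Z)\to\alpha\rho^2Z_0/\zeta$. By Fatou's lemma,
\[
R^*(\lambda,v)\ge\frac{\rho^2\min(\rho^2,v)}{(1-\lambda+\lambda\rho^2)^2}.
\]
The four cases follow by taking, respectively, $\rho^2\uparrow1$, $\rho^2=(1-\lambda)/\lambda$, $\rho^2\uparrow v$ and $\rho^2\downarrow1-1/\lambda$.

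\subsection*{A.6\quad Proof of Theorem \ref{th3}}

For $\lambda\le1$, Theorem \ref{th2} gives $R\le R^*(\lambda,1)=1$. Equality holds when $\F=I_q$ and $\mu=\beta$. For every $\lambda$ we have $R\le q$, because $|T(z)|\le\|z\|$. It remains to prove the lower bound for $\lambda>1$.

A \emph{block} is a basis $e_0,x_1,\ldots,x_K$ of $\mathbb R^{K+1}$. For $S\subset\{1,\ldots,K\}$, let $d_S(z)$ be the distance from $z$ to the span of $\{x_j:j\in S\}$. Put
\[
\Gamma_S(z,h)=\exp\{-\lambda|S|-\lambda d_S(z+he_0)^2/2\},\qquad
\Psi(h)=\E\log\sum_S\Gamma_S(Z,h).
\]
The logarithm lies between $-\lambda\|Z+he_0\|^2/2$ and $K\log2$, which justifies the passages to the limit below. In Steps 1--3 we find a block with $\Psi(h)>\Psi(0)$ for some $h$. Step 4 combines many copies of it.

\medskip\noindent
\emph{Step 1. A family of blocks.} Fix integers $r\ge2$ and $L,I\ge1$, real numbers $c_1,\ldots,c_I$, and $\varepsilon>0$. Take an orthonormal basis consisting of $e_0$, of $u_1,\ldots,u_L$, and of $e_i,g_{i,1},\ldots,g_{i,r-1}$ for $1\le i\le I$. The $K=L+Ir$ vectors $x_j$ are arranged in groups:
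\begin{align*}
\text{group }0:&\quad e_0+\varepsilon u_1,\ \ldots,\ e_0+\varepsilon u_L;\\
\text{group }i:&\quad g_{i,1},\ \ldots,\ g_{i,r-1},\quad g_{i,1}+\cdots+g_{i,r-1}+\varepsilon(e_i+c_ie_0).
\end{align*}
Together with $e_0$ they form a basis. For a subset $S$, let $S_i$ be its part in group $i$. Let $A$ be the set of $i\ge1$ for which $S_i$ is the whole group. As $\varepsilon\to0$, the span of $S$ converges to the orthogonal sum of the following spaces:
\begin{itemize}
\item $E_0(S_0)$, spanned by the differences $u_l-u_{l'}$ with $l,l'\in S_0$;
\item for each $i\ge1$, the space $E_i(S_i)$ spanned by $S_i$ with $\varepsilon$ set to zero;
\item the span of $\{e_i+c_ie_0:i\in A\}$ if $S_0$ is empty, and the span of $e_0$ and $\{e_i:i\in A\}$ otherwise.
\end{itemize}
To see this, replace the last vector of each group $i\in A$ by $e_i+c_ie_0$, and replace all but one of the vectors in $S_0$ by differences $u_l-u_{l'}$. The span is unchanged, and the new vectors converge to a linearly independent set.

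Write $Z_i=e_i^TZ$. Let $W_0$ be the projection of $Z$ onto the span of the $u_l$, and for $i\ge1$ let $W_i$ be its projection onto the span of $g_{i,1},\ldots,g_{i,r-1}$. The limit of $d_S(Z+he_0)^2$ is
\[
\sum_{i=0}^I\mathrm{dist}\{W_i,E_i(S_i)\}^2+\sum_{i\ge1,\ i\notin A}Z_i^2+\mathbf 1\{S_0=\emptyset\}\,\xi_A(h)^2,
\]
where
\[
\xi_A(h)=\frac{Z_0+h-\sum_{i\in A}c_iZ_i}{(1+\sum_{i\in A}c_i^2)^{1/2}} .
\]
Put $t_i(S_i)=\exp[-\lambda|S_i|-\lambda\,\mathrm{dist}\{W_i,E_i(S_i)\}^2/2]$, and define the odds
\[
\omega_0=\frac{t_0(\emptyset)}{\sum_{S_0\ne\emptyset}t_0(S_0)},\qquad
\omega_i=\frac{t_i(\text{whole group})}{\sum_{|S_i|<r}t_i(S_i)}\quad(i\ge1).
\]
The $L$ singletons in group $0$ give the same space $E_0$ as the empty set, so $0<\omega_0\le e^\lambda/L$. For $i\ge1$, the $r$ subsets of size $r-1$ give the same space $E_i$ as the whole group, so $0<\omega_i\le1/r$. The variables $\omega_0,\ldots,\omega_I,Z_0,\ldots,Z_I$ are independent, and $\omega_1,\ldots,\omega_I$ have a common law that depends only on $r$ and $\lambda$.

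Let $p_i=\omega_i/(\omega_i+e^{-\lambda Z_i^2/2})$ and
\[
\Xi_h=\sum_{A\subset\{1,\ldots,I\}}\ \prod_{i\in A}p_i\prod_{i\notin A}(1-p_i)\;e^{-\lambda\xi_A(h)^2/2}\ \in[0,1].
\]
Summing group by group shows that the limit of $\sum_S\Gamma_S(Z,h)$ is $1+\omega_0\Xi_h$ times a factor that does not involve $h$. Since $y-y^2\le\log(1+y)\le y$ for $y\ge0$, and $\omega_0$ is independent of $(\Xi_0,\Xi_h)$,
\[
\lim_{\varepsilon\to0}\{\Psi(h)-\Psi(0)\}\ge\E\omega_0\,\{(1-e^\lambda/L)\,\E\Xi_h-\E\Xi_0\}.
\]
The law of $\Xi_h$ does not depend on $L$. It therefore suffices to choose $r$, $I$, the $c_i$ and $h$ so that
\begin{equation}\label{goal}
\E\Xi_h>\E\Xi_0 ,
\end{equation}
and then to take $L$ large and $\varepsilon$ small.

\medskip\noindent
\emph{Step 2. Choice of $r$.} We can write $\E\Xi_h=\E e^{-\lambda\xi_A(h)^2/2}$, where $A$ is now random and, given $Z$, contains each $i$ independently with probability $p_i$. Unconditionally, each $i$ belongs to $A$ independently with probability $p=\E p_1$. Given $A$, the $Z_i$ with $i\in A$ are independent copies of a variable $G$ whose law is defined by $\E\varphi(G)=\E\{p_1\varphi(Z_1)\}/p$. Put
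\[
\chi(H)=\E e^{-\lambda(H-G)^2/2}.
\]
This function is positive, continuous and vanishes at infinity. Let $\chi^*=\chi(H^*)$ be its maximum. Since $\omega_1\le1/r$ and $\omega_1$ is independent of $Z_1$,
\[
p\,\chi(0)\le\E\omega_1,\qquad
p\,\chi(H)\ge\E\omega_1\cdot\E\frac{e^{\lambda HZ_1-\lambda H^2/2}}{1+e^{\lambda Z_1^2/2}/r}.
\]
As $r\to\infty$, the last expectation tends to $e^{\lambda(\lambda-1)H^2/2}$. This is unbounded in $H$ because $\lambda>1$. Hence $\chi(0)/\chi^*\to0$. Also $p\to0$, by dominated convergence. Fix $r$ so that
\[
p\le0.05,\qquad\chi(0)\le\chi^*/400 .
\]

\medskip\noindent
\emph{Step 3. Choice of the $c_i$.} Choose an integer $n_0$ with $\nu=n_0p\in[0.05,0.1]$, and let $N$ be binomial with parameters $n_0$ and $p$. Then
\[
\Pp(N\ge1)\ge\Pp(N=1)\ge\nu(1-\nu)\ge0.9\nu,\qquad\E\binom N2\le\nu^2/2 .
\]
Choose $J$ with $\Pp(N=0)^J\le\chi^*/400$. Let $I=n_0J$, divide the indices into $J$ levels of size $n_0$, and put $c_i=C^j$ on level $j$. We let $C\to\infty$.

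Take $h=H^*C^J$. If $A$ meets level $J$ in exactly one index $i$, then $\xi_A(h)\to H^*-Z_i$. Hence
\begin{equation}\label{gain}
\liminf_{C\to\infty}\E\Xi_h\ge0.9\,\nu\chi^* .
\end{equation}
For $h=0$, only the highest level that meets $A$ matters in the limit. With independent copies $G_1,G_2,\ldots$ of $G$, independent of $N$, we obtain
\[
\lim_{C\to\infty}\E\Xi_0\le\Pp(N=0)^J+\E\big\{e^{-\lambda(G_1+\cdots+G_N)^2/(2N)}\mid N\ge1\big\}.
\]
The case $N=1$ contributes at most $\chi(0)$. For $k\ge2$ we use the identity
\[
e^{-\lambda y^2/(2k)}=\sqrt k\;\E e^{-\lambda(y+U)^2/2},\qquad U\sim\N\{0,(k-1)/\lambda\}.
\]
Conditioning on $U,G_2,\ldots,G_k$ gives
\[
\E e^{-\lambda(G_1+\cdots+G_k)^2/(2k)}\le\sqrt k\,\chi^*\le\sqrt2\binom k2\chi^* .
\]
Since $1/200\le0.1\nu$ and $1/(0.9\sqrt2)<0.79$, it follows that
\[
\lim_{C\to\infty}\E\Xi_0\le\frac{\chi^*}{200}+\frac{\nu\chi^*}{0.9\sqrt2}\le0.89\,\nu\chi^* .
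\]
With \eqref{gain}, this proves \eqref{goal} for large $C$. We now fix a block and a number $h_1$ with $\Psi(h_1)>\Psi(0)$.

\medskip\noindent
\emph{Step 4. Many copies.} Consider a normal model with $\ell$ independent strata. Stratum $s$ has mean $\beta e_0+\sum_j\gamma_{sj}x_j\in\mathbb R^{K+1}$. Thus $q=1+\ell K$. Let $\theta_0=0$ and $\mu=\beta$. The full-model variance is $\sigma^2=1/(\ell d_*^2)$, where $d_*=d_{\{1,\ldots,K\}}(e_0)>0$.

Let $Z^{(s)}$ be $\sqrt n$ times the sample mean in stratum $s$. A candidate $m$ is a list of subsets $S^{(1)},\ldots,S^{(\ell)}$. Its weight is proportional to $\max_h\prod_s\Gamma_{S^{(s)}}(Z^{(s)},h)$, and the maximum is attained at $h=-\sqrt n\,\widehat\beta_m=-\sigma b_m$. Hence, for $h_0>0$,
\[
\sum_{m:\,|\sigma b_m|\le h_0}w_m\le\prod_{s=1}^\ell
\frac{\sum_S\max_{|h|\le h_0}\Gamma_S(Z^{(s)},h)}{\sum_S\Gamma_S(Z^{(s)},h_1)} .
\]
As $h_0\to0$, the expected logarithm of each factor tends to $\Psi(0)-\Psi(h_1)<0$. Fix $h_0$ for which it is negative. By the strong law of large numbers, the product tends to zero almost surely as $\ell\to\infty$. So for large $\ell$,
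\[
R+\bar D=\E\sum_mw_mb_m^2\ge\frac{h_0^2}{2\sigma^2}=\frac{h_0^2d_*^2}{2}\,\ell .
\]
By \eqref{stein}, $\bar D\le\tau\le\sqrt R$. Therefore $R\ge h_0^2d_*^2\ell/4$ for large $\ell$.

For other values of $q$, add fewer than $K$ optional regressors orthogonal to all the others. The weights factorize and $R$ is unchanged. As $K$, $h_0$ and $d_*$ depend only on $\lambda$, the proof is complete.

\subsection*{A.7\quad Proof of Theorem \ref{th4}}

Suppose that $u$ lies in the range of every $P_m$. Then $w_m(z+u)=w_m(z)$ and $b_m(z+u)=b_m(z)+a^Tu$. Subtracting such a vector from $d$ changes neither $R_\delta$ nor $\E V_{02}(Y)$, so we may assume $\|d\|=\Delta$. By \eqref{stein} and the Cauchy--Schwarz inequality,
\[
\E V_{02}(Y)=\bar v+\bar D=\tau=\E[\{T(Y)-a^Td\}\,a^TZ]\le\sqrt{R_\delta}.
\]
Since $a^TQ_mY=a^TZ-\{b_m(Y)-a^Td\}$,
\begin{equation}\label{res}
\E(a^TQ_{\tm}Y)^2=1-2\tau+R_\delta+\bar D .
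\end{equation}
By Lemma \ref{l2}(b), the variance of $a^TQ_mY$ given $\tm=m$ is at most $1-v_m$. We next bound its conditional mean $r_m$.

Let $\Pi_m^d$ be the law of $Y$ given $\tm=m$. Let $\mathcal K_m$ be the Kullback--Leibler divergence $\int\log(\mathrm d\Pi_m^d/\mathrm d\Pi_m^0)\,\mathrm d\Pi_m^d$. Jensen's inequality, followed by Lemma \ref{l2}(b) with $d=0$, gives for all real $t$
\[
tr_m-\mathcal K_m\le\log\int e^{ta^TQ_my}\,\Pi_m^0(\mathrm dy)\le t^2(1-v_m)/2 .
\]
Hence $r_m^2\le2(1-v_m)\mathcal K_m$. The law of $\tm$ given $Y$ does not depend on $d$. So the divergence between the joint laws of $(\tm,Y)$ at $d$ and at $0$ is $\|d\|^2/2$. By the chain rule for divergences, $\E\mathcal K_{\tm}\le\Delta^2/2$, and thus $\E r_{\tm}^2\le B^2$.

The left side of \eqref{res} is therefore at most $1-\bar v+B^2$. As $\bar v+\bar D=\tau$, this gives
\[
R_\delta\le\tau+B^2\le\sqrt{R_\delta}+B^2 .
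\]
Solving the quadratic inequality gives the bound on $\sqrt{R_\delta}$. The fixed-parameter statement is the case $\delta=0$.

\subsection*{A.8\quad Proof of Theorem \ref{th5}}

Use the example of Appendix A.5 with $\lambda=1$ and $a=e_0$, so that $\zeta=\rho^2$. Under \eqref{tilt}, $b_j=\rho U_j$ has the law $\N(Z_0,1-\rho^2)$. Hence, almost surely as $K\to\infty$,
\[
T(Z)\to Z_0,\qquad V_{02}(Z)\to1,\qquad V_{97}(Z)\to s_\rho^2,
\]
where $s_\rho=\E\{\rho^2+(1-\rho^2)Z_0^2\}^{1/2}$. For the last limit, $T$ may be replaced by $Z_0$ because $y\mapsto(\rho^2+y^2)^{1/2}$ is Lipschitz.

By Fatou's lemma and Theorem \ref{th4}, $R\to1$ and $\E V_{02}(Z)\to1$. By Scheff\'e's lemma, the variables $V_{02}(Z)$ are then uniformly integrable. Since $0\le V_{97}\le V_{02}$, we get $\E V_{97}(Z)\to s_\rho^2$. Finally, $s_\rho^2\to2/\pi$ as $\rho\to0$.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
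\item Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Annals of Statistics} 41, 802--837.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis} 22, 366--389.
\item Buckland, S. T., Burnham, K. P. and Augustin, N. H. (1997). Model selection: an integral part of inference. \emph{Biometrics} 53, 603--618.
\item Burnham, K. P. and Anderson, D. R. (2002). \emph{Model Selection and Multimodel Inference}, 2nd ed. Springer, New York.
\item Charkhi, A. and Claeskens, G. (2018). Asymptotic post-selection inference for the Akaike information criterion. \emph{Biometrika} 105, 645--664.
\item Dalalyan, A. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning} 72, 39--61.
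\item George, E. I. (1986). Minimax multiple shrinkage estimation. \emph{Annals of Statistics} 14, 188--205.
\item Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probability Theory and Related Fields} 130, 415--440.
\item Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. \emph{Journal of the American Statistical Association} 98, 879--899.
\item Janson, L., Fithian, W. and Hastie, T. J. (2015). Effective degrees of freedom: a flawed metaphor. \emph{Biometrika} 102, 479--485.
\item Kabaila, P., Welsh, A. H. and Wijethunga, C. (2020). Finite sample properties of confidence intervals centered on a model averaged estimator. \emph{Journal of Statistical Planning and Inference} 207, 10--26.
\item Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.
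\item Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Transactions on Information Theory} 52, 3396--3410.
\item Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\item P\"otscher, B. M. (2006). The distribution of model averaging estimators and an impossibility result regarding its estimation. \emph{IMS Lecture Notes--Monograph Series} 52, 113--129.
\item Wang, M., Zhang, X., Wan, A. T. K. and Zou, G. (2019). On the asymptotic distribution of model averaging based on information criterion. arXiv:1910.12208.
\item White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\item Zhang, X. and Liu, C.-A. (2019). Inference after model averaging in linear regression models. \emph{Econometric Theory} 35, 816--841.
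\end{list}}

\end{document}
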